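\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\par\medskip}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\X}{\mat{X}}
\newcommand{\Y}{\mat{Y}}
\newcommand{\W}{\mat{W}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\Xt}{\widetilde{\mat{X}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sr}{\mathbf{sr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TNorm}[1]{\left\|#1\right\|_2}
\newcommand{\FNorm}[1]{\left\|#1\right\|_F}

\begin{document}
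\title{A Note on the Sparsest Element-wise Sketch of a Matrix\\ with Random Singular Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\X\in\R^{m\times n}$, $m\le n\le m^{O(1)}$, have prescribed singular values and uniformly random singular vectors, and let $k$ be its stable rank divided by $\epsilon^2$. Suppose that the rank and the stable rank are both $m^{a+o(1)}$ and that $k=m^{b+o(1)}$, where $0<qa<b<\min\{1,(q+2)a\}$ for an odd integer $q$. We prove that, for $m=o(n)$ and with high probability, the sparsest matrix within spectral distance $\epsilon\TNorm{\X}$ of $\X$ has
$$(1+o(1))\,\frac{q^2\,nk}{2\ln(m/k)}$$
non-zero entries. Without the assumption $m=o(n)$, our upper and lower bounds differ by a factor of at most $4+o(1)$. For these matrices, the logarithm in the $O(nk\ln n)$ bound of Kundu and Drineas therefore moves to the denominator, and no further. In contrast, unbiased sampling of their entries needs $\Omega(nk)$ samples for every choice of probabilities, even if some entries are first discarded.
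\end{abstract}

\section{Introduction}

The problem of replacing a matrix by a sparse matrix that is close to it in the spectral norm goes back to~\cite{AM07}. For an $m\times n$ matrix $\X$ with $m\le n$, stable rank $\sr(\X)$ and target relative error $\epsilon$, write $k=\sr(\X)/\epsilon^2$. For square matrices, \cite{DZ11} showed that $O(nk\ln n)$ sampled entries suffice once the small entries have been discarded. Kundu and Drineas~\cite{KD14} obtained this bound for all shapes, with nothing discarded, by mixing two sampling distributions. The logarithm can be dropped when $k$ is at least a suitable power of $\ln n$~\cite{AM07}, and other distributions do better on matrices with uneven entries~\cite{AKL13,KDM17,BKKS21}. The lower bounds that we know of~\cite{BKKS21,BDM24} concern specially structured inputs, such as the all-ones matrix.

The bound of~\cite{KD14} depends only on the dimensions and the singular values of $\X$. We ask how far it can be improved for \emph{almost every} matrix with given singular values. We assume that $n$ is at most polynomial in $m$, that the stable rank is at least $\ln^7m$, and that $k$ is polynomially smaller than $m$; our lower bounds also assume that the rank $r$ is $o(k)$. Theorem~\ref{thm:sampling} shows that all the sampling schemes above need $\Omega(nk)$ entries. Theorem~\ref{thm:main} shows that the sparsest sketch can be smaller than this by a factor of order $\ln m$, and by no more. For wide matrices of comparable rank and stable rank, it also gives the leading constant, away from certain transition points. When $r$ is a power of $m$, this constant is a step function of the accuracy: it is proportional to $1,9,25,\ldots$ as $k$ passes $r,r^3,r^5,\ldots$.

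Several of our ingredients are known. A gain of order $\sqrt{\ln m}$ from using the largest of $m$ Gaussian variables is familiar from random polytopes~\cite{Glu89}. Our lower bound applies a polynomial to the entries of a low-rank matrix, as in~\cite{Alon09}. The degree-by-degree structure of high-dimensional kernel matrices was studied in~\cite{GMMM21}. We bound such a matrix with Rudelson's inequality~\cite{Rud99}; a closely related method appears in~\cite{KRM25}.

\section{Our Result}

We state an algorithm (Algorithm~1), upper and lower bounds on the optimal sparsity (Theorem~\ref{thm:main}), and a lower bound for sampling (Theorem~\ref{thm:sampling}).

\subsection{Notation}

Matrices and vectors are set in bold. We write $\TNorm{\cdot}$ and $\FNorm{\cdot}$ for the spectral and Frobenius norms, $\langle\Y,\Z\rangle=\sum_{ij}\Y_{ij}\Z_{ij}$, and $\nnz(\Y)$ for the number of non-zero entries of $\Y$. The letter $\xi$ denotes a standard Gaussian variable and $\phi_v$ is the density of $N(0,v)$.

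Let $\mat{A}\in\R^{m\times n}$ be any matrix of rank $r$, and let $\X=\mat{O}_1\mat{A}\mat{O}_2^T$, where $\mat{O}_1$ and $\mat{O}_2$ are independent, uniformly distributed orthogonal matrices. For $0<\epsilon\le1$ put
$$s^*=\min\{\nnz(\Y):\TNorm{\X-\Y}\le\epsilon\TNorm{\X}\}.$$
The minimum is over all real $m\times n$ matrices. We abbreviate
$$F=\FNorm{\X},\qquad \sr(\X)=\frac{F^2}{\TNorm{\X}^2},\qquad k=\frac{\sr(\X)}{\epsilon^2},\qquad L=\ln m,\qquad t=\sqrt{2\ln(m/k)}.$$
All parameters may depend on $m$, limits are taken as $m\to\infty$, and w.h.p.\ means with probability $1-o(1)$. We assume throughout that, for some constants $C_0,c_0>0$,
\begin{equation}\label{eq:H}
m\le n\le m^{C_0},\qquad \sr(\X)\ge L^7,\qquad k\le m^{1-c_0}.
\end{equation}
In particular, $t=\Theta(\sqrt L)$. For an odd integer $q\ge1$, define
$$\Psi_q=\max\left\{\E\left[\xi P(\xi)\one_{|\xi|\le t}\right]:\ P\text{ is a real polynomial},\ \deg P\le q,\ |P|\le1\text{ on }[-t,t]\right\}.$$
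Lemma~\ref{lem:psi} will show that $\Psi_q=\Theta(\min\{1,q/t\})$ and that
\begin{equation}\label{eq:psi}
\Psi_q=(1+o(1))\,q/t\quad\text{if }q/t\to0,\qquad\qquad \Psi_q\to\sqrt{2/\pi}\quad\text{if }q/t\to\infty.
\end{equation}

\subsection{Algorithm}

Algorithm~1 spends a negligible part of the error budget on reducing the $\ell_1$ norms of the rows and columns, and then samples the resulting matrix according to its absolute values. The first stage is a semidefinite program, so the algorithm is much slower than sampling alone.

\begin{algorithm}[ht]
\caption{Sampling from a Proxy Matrix}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\X\in\R^{m\times n}$ and $\epsilon\in(0,1]$.
\STATE \textbf{Minimize} $\psi$ over $\psi\ge1/L$ and $\W\in\R^{m\times n}$, subject to $\TNorm{\W-\X}\le\epsilon\TNorm{\X}/L$ and
$$\textstyle\sum_j|\W_{ij}|\le\psi F\sqrt{n/m}\ \text{ for all }i,\qquad \sum_i|\W_{ij}|\le\psi F\sqrt{m/n}\ \text{ for all }j.$$
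\STATE \textbf{Set} $s=(1+L^{-1/2})\psi^2(\sqrt m+\sqrt n)^2k$, \ $\theta=\psi F\sqrt{mn}/s$, \ and $p_{ij}=\min\{1,|\W_{ij}|/\theta\}$.
\STATE \textbf{Output:} $\Y$ with independent entries, equal to $\W_{ij}/p_{ij}$ with probability $p_{ij}$ and to $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume~(\ref{eq:H}) and let $q\ge1$ be an odd integer, which may depend on $m$.

\textbf{(i)} If $r^q=o(k)$, then w.h.p.
$$s^*\ge(1-o(1))\,\Psi_q^2\,nk.$$

\textbf{(ii)} If $k\le(\sr(\X)/L^3)^{q+2}$, then w.h.p.\ the output of Algorithm~1 satisfies $\TNorm{\X-\Y}\le\epsilon\TNorm{\X}$ and
$$s^*\le\nnz(\Y)\le(1+o(1))\,\Psi_q^2\,(\sqrt m+\sqrt n)^2k.$$
\end{theorem}

\noindent Part (ii) makes no assumption on the rank. When both parts apply, they differ by the factor $(1+\sqrt{m/n})^2\le4$, which tends to one if $m=o(n)$. We do not determine the constant when $m$ is proportional to $n$, or at the transitions where $k$ is close to an odd power of $r$. Combining the theorem with eqn.~(\ref{eq:psi}) gives the following.

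\begin{corollary}\label{cor:steps}
Let $m=o(n)$ and $n\le m^{C_0}$. Let $r$ and $\sr(\X)$ both be $m^{a+o(1)}$ and let $k=m^{b+o(1)}$, where $a$, $b$ and the odd integer $q\ge1$ are constants with $0<qa<b<\min\{1,(q+2)a\}$. Then w.h.p.
$$s^*=(1+o(1))\,\frac{q^2}{2(1-b)}\cdot\frac{n\,\sr(\X)}{\epsilon^2\ln m}.$$
\end{corollary}

\noindent The next corollary has no excluded transitions. It shows that, when $k$ is a power of $m$, the saving over $nk$ sets in at rank $\exp(\Theta(\sqrt{\ln m}))$.

\begin{corollary}\label{cor:order}
Assume~(\ref{eq:H}), $r=O(\sr(\X))$ and $\epsilon\to0$. Then w.h.p.
$$s^*=\Theta\left(nk\cdot\min\left\{1,\ \frac{\ln^2k}{\ln m\,\ln^2r}\right\}\right).$$
If also $m=o(n)$ and $\ln r=o(\ln k/\sqrt{\ln m})$, then w.h.p.\ $s^*=(2/\pi+o(1))nk$.
\end{corollary}
\begin{Proof}
We have $r=o(k)$, so $z=\ln k/\ln r\ge1$ for large $m$. Part (i) applies to the largest odd $q\le\max\{1,z/2\}$. Since $\sr(\X)/L^3\ge\sr(\X)^{4/7}\ge\sqrt r$ for large $m$, part (ii) applies to the smallest odd $q\ge2z$. Both choices are $\Theta(z)$, so the claims follow from the estimates of $\Psi_q$ above.
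\end{Proof}

For a fixed $\X$, call a random matrix $\Y$ \emph{non-amplifying} if $\E|\Y_{ij}|\le|\X_{ij}|$ for all $i,j$. Its entries need not be independent. The sampling operator of~\cite{KD14} produces such a matrix for every choice of probabilities, even if an arbitrary set of entries is first discarded. So do the sampling schemes of~\cite{AM07,DZ11,AKL13,KDM17,BKKS21}.

\begin{theorem}\label{thm:sampling}
Assume~(\ref{eq:H}) and $r=o(k)$, and let $0\le\delta\le1/2$. Then w.h.p.\ $\X$ has the following property. If a non-amplifying $\Y$ satisfies $\nnz(\Y)\le s$ and $\TNorm{\X-\Y}\le\epsilon\TNorm{\X}$ with probability at least $1-\delta$, then
$$s\ge\left(\sqrt{2/\pi}-\sqrt\delta-o(1)\right)^2nk.$$
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

We normalize $\TNorm{\X}=1$, so that $F\ge L^{7/2}$ and $\epsilon=F/\sqrt k$, and we take $m$ large. Put $\omega=q/t$. By passing to subsequences, we may assume that either $\omega=O(1)$ or $\omega\to\infty$. It suffices to prove the bounds with relative error $O(\eta)$ for each fixed $\eta\in(0,1/10)$. Constants may depend on $C_0$, $c_0$ and the bound on $\omega$. Those implicit in $O(\eta)$ do not depend on $\eta$; all others, including $c,C>0$, may.

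\subsection{Preliminaries}

We begin with the random matrix inequalities that we need. The first is a weakened form of a moment bound of Lata{\l}a, van Handel and Youssef.

\begin{theorem}\label{thm:LHY}
[From Theorem 4.9 of~\cite{LHY18}] Let $\mat{E}\in\R^{m\times n}$ have independent, zero-mean entries with $|\mat{E}_{ij}|\le\theta$. Suppose that the variances sum to at most $\rho_1^2$ in every row and to at most $\rho_2^2$ in every column. Then, for every integer $p\ge1$ and a universal constant $C$,
$$\left(\E\TNorm{\mat{E}}^{2p}\right)^{1/2p}\le(mn)^{1/2p}\left(\rho_1+\rho_2+C\sqrt p\,\theta\right).$$
\end{theorem}

\noindent The second is Theorem 4.1.1 of~\cite{Tro15}. For fixed $n_1\times n_2$ matrices $\mat{B}_l$ and independent standard Gaussian variables or random signs $\xi_l$,
\begin{equation}\label{eq:NCK}
\E\Big\|\sum_l\xi_l\mat{B}_l\Big\|_2\le\sqrt{2\ln(n_1+n_2)}\,\max\Big\{\Big\|\sum_l\mat{B}_l\mat{B}_l^T\Big\|_2,\Big\|\sum_l\mat{B}_l^T\mat{B}_l\Big\|_2\Big\}^{1/2}.
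\end{equation}
The third is a form of Rudelson's inequality~\cite{Rud99}. For i.i.d.\ square-integrable vectors $y_1,\ldots,y_N$ in a separable Hilbert space,
\begin{equation}\label{eq:Rud}
S:=\E\Big\|\sum_ly_l\otimes y_l\Big\|_2\le2N\TNorm{\E\,y_1\otimes y_1}+C\ln(2N)\,\E\max_l\|y_l\|^2.
\end{equation}
Indeed, symmetrization, eqn.~(\ref{eq:NCK}) in the span of the $y_l$, and the Cauchy--Schwarz inequality give $S\le N\TNorm{\E\,y_1\otimes y_1}+C(S\ln(2N)\,\E\max_l\|y_l\|^2)^{1/2}$, which implies eqn.~(\ref{eq:Rud}).

Next we pass to a Gaussian model. Let $\Sig$ be the diagonal matrix of the singular values $1=\sigma_1\ge\cdots\ge\sigma_r>0$. Let $\mat{G}\in\R^{m\times r}$ and $\mat{H}\in\R^{n\times r}$ be independent standard Gaussian matrices, with rows $\g_i$ and $\h_j$. Write their QR decompositions as $\mat{G}=\sqrt m\,\mat{U}\mat{R}_1$ and $\mat{H}=\sqrt n\,\mat{V}\mat{R}_2$, where $\mat{R}_1,\mat{R}_2$ have positive diagonals. Then $\mat{U}$ and $\mat{V}$ are independent uniformly random frames, so we may take $\X=\mat{U}\Sig\mat{V}^T$. Put $\lambda_d=\sigma_d/F\le1/F$ and
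$$x(\g,\h)=\sum_{d=1}^r\lambda_dg_dh_d,\qquad x_{ij}=x(\g_i,\h_j),\qquad \Xt=\frac{\mat{G}\Sig\mat{H}^T}{\sqrt{mn}}=\frac{F}{\sqrt{mn}}\,[x_{ij}].$$
For fixed $\g$ and standard Gaussian $\h$, the variable $x(\g,\h)$ is Gaussian with mean zero and variance $V(\g)=\sum_d\lambda_d^2g_d^2$. We call $\g$ \emph{typical} if $|V(\g)-1|\le L/F$.

\begin{lemma}\label{lem:model}
The following statements hold w.h.p.

\textbf{(a)} All the $\g_i$ and $\h_j$ are typical.

\textbf{(b)} $\|\X-\Xt\|_2\le\epsilon m^{-c}$.

\textbf{(c)} All rows of $\X$ have $\ell_1$ norm $(\sqrt{2/\pi}+o(1))F\sqrt{n/m}$, and all columns have $\ell_1$ norm $(\sqrt{2/\pi}+o(1))F\sqrt{m/n}$.
\end{lemma}
\begin{Proof}
(a) The function $\sqrt V$ is $(1/F)$-Lipschitz and $\E V=1$. By Gaussian concentration, each vector fails to be typical with probability $O(e^{-cL^2})$. Take a union bound.

(b) We have $\|\X-\Xt\|_2\le\TNorm{(\mat{R}_1-\mat{I})\Sig}+\TNorm{\mat{R}_1}\TNorm{(\mat{R}_2-\mat{I})\Sig}$, and $\TNorm{\mat{R}_1}=\TNorm{\mat{G}}/\sqrt m\le3$ w.h.p. By Bartlett's decomposition~\cite{Mui82}, the entries of $\sqrt m\,\mat{R}_1$ above the diagonal are independent standard Gaussians, and $m(\mat{R}_1)_{dd}^2$ has the $\chi^2_{m-d+1}$ distribution. Note that $d\sigma_d^2\le F^2$. Hence the variances in each row and each column of the strictly upper triangular part of $\mat{R}_1\Sig$ sum to at most $F^2/m$. By eqn.~(\ref{eq:NCK}) and Markov's inequality, this part has norm at most $FL/\sqrt m$ w.h.p. On the diagonal, w.h.p.\ for all $d$,
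$$\sigma_d|(\mat{R}_1)_{dd}-1|\le\sigma_d|(\mat{R}_1)_{dd}^2-1|\le\sigma_d\left(d/m+C\sqrt{L/m}\right)\le FL/\sqrt m.$$
The same bounds hold for $\mat{R}_2$. Finally, $FL/\sqrt m=\epsilon L\sqrt{k/m}\le\epsilon Lm^{-c_0/2}$.

(c) A row of $\X$ is distributed as $(\|\mat{A}^T\g\|_2/\|\g\|_2)\,\h/\|\h\|_2$, for independent standard Gaussian vectors $\g\in\R^m$ and $\h\in\R^n$. Except with probability $O(e^{-cL^2})$, the quantities $\|\mat{A}^T\g\|_2$, $\|\g\|_2$, $\|\h\|_2$ and $\|\h\|_1$ are within a factor $1+O(L/F)$ of $F$, $\sqrt m$, $\sqrt n$ and $n\sqrt{2/\pi}$, respectively. Columns are treated in the same way, and a union bound completes the proof.
\end{Proof}

We now estimate $\Psi_q$. Let $\mathcal P_u$ be the set of odd real polynomials of degree at most $q$ with $|P|\le1$ on $[-u,u]$. Taking odd parts shows that $\Psi_q$ is attained at some $P^*\in\mathcal P_t$. Define
$$J_v(P)=\int P'(x)\phi_v(x)\,dx=\frac1v\int xP(x)\phi_v(x)\,dx.$$

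\begin{lemma}\label{lem:psi}
\textbf{(a)} If $\omega\le1$, then $\Psi_q=(1+O(\omega^2)+o(1))\,\omega$. For all $\omega$, we have $\Psi_q=\Theta(\min\{1,\omega\})$ and $\sqrt{2/\pi}-O(\omega^{-1/2})-o(1)\le\Psi_q\le\sqrt{2/\pi}$. The constants in this part are universal.

\textbf{(b)} Let $\omega=O(1)$, $|u/t-1|\le\eta$ and $|v-1|\le\eta$. Then $|J_v(P)|\le(1+O(\eta))\Psi_q$ for all $P\in\mathcal P_u$. Moreover, $P(x)=P^*(tx/u)$ satisfies $J_v(P)\ge(1-O(\eta))\Psi_q$, and $|P(x)|\le C\Psi_qe^{C|x|}$ for all real $x$.
\end{lemma}
\begin{Proof}
V.~A.~Markov's inequality~\cite{Riv90} states that the coefficients of any $Q\in\mathcal P_t$ are at most those of the Chebyshev polynomial $T_q(x/t)$ in absolute value. For odd $\ell\le q$ we have $|T_q^{(\ell)}(0)|=q(q^2-1^2)(q^2-3^2)\cdots(q^2-(\ell-2)^2)\le q^\ell$. Thus $|Q^{(\ell)}(0)|\le\omega^\ell$, the largest possible value of $Q'(0)$ is $\omega$, and for all real $x$,
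\begin{equation}\label{eq:growth}
|Q(x)|\le\omega|x|e^{\omega|x|},\qquad |Q(x)-Q'(0)x|\le(\omega|x|)^3e^{\omega|x|}.
\end{equation}

(a) The second inequality in eqn.~(\ref{eq:growth}) gives the estimate for $\omega\le1$. Since $\Psi_q$ is non-decreasing in $q$ and at most $\E|\xi|=\sqrt{2/\pi}$, its order of magnitude follows. Now let $\omega\ge1$. By Jackson's theorem~\cite{DL93}, a $\Lambda$-Lipschitz function on $[-t,t]$ is within $C\Lambda t/q$ of a polynomial of degree at most $q$. Apply this to $\max\{-1,\min\{1,\sqrt\omega\,x\}\}$, and divide the polynomial by $1+C\omega^{-1/2}$, to get the remaining lower bound.

(b) Write $P(x)=Q(tx/u)$ with $Q\in\mathcal P_t$. Then $J_v(P)=(t/u)J_{v'}(Q)$, where $v'=vt^2/u^2$ lies in $[1/2,2]$ and equals $1+O(\eta)$. Differentiating in $v'$ shows that $|\phi_{v'}(x)/v'-\phi_1(x)|\le O(\eta)e^{-x^2/8}$. By the first inequality in eqn.~(\ref{eq:growth}),
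$$J_{v'}(Q)=\E\left[\xi Q(\xi)\one_{|\xi|\le t}\right]+(O(\eta)+o(1))\,\omega.$$
Since $\omega=O(\Psi_q)$, this proves the two bounds on $J_v$, and eqn.~(\ref{eq:growth}) gives the bound on $|P(x)|$.
\end{Proof}

\subsection{The lower bound}

Suppose first that $\omega=O(1)$. Let $u=(1+\eta)t$ and $P(x)=P^*(tx/u)$. We test every sketch against the single matrix $\Z$ with entries $\Z_{ij}=P(x_{ij})$. The $\ell$-th entrywise power of a matrix of rank $r$ has rank at most $r^\ell$, so $\mathrm{rank}(\Z)\le2r^q$.

\begin{lemma}\label{lem:test}
W.h.p.,
$$\langle\Xt,\Z\rangle\ge(1-O(\eta))\Psi_qF\sqrt{mn},\qquad \FNorm{\Z}\le C\Psi_q\sqrt{mn},\qquad \sum_{i,j:\,|x_{ij}|>u}\Z_{ij}^2=o(\Psi_q^2nk).$$
\end{lemma}
\begin{Proof}
Condition on typical $\g_1,\ldots,\g_m$. By Lemma~\ref{lem:psi}(b),
$$\E[x_{ij}\Z_{ij}]=V(\g_i)J_{V(\g_i)}(P)\ge(1-O(\eta))\Psi_q,\qquad \E[x_{ij}^2\Z_{ij}^2]\le C\Psi_q^2,\qquad \E[\Z_{ij}^4]\le C\Psi_q^4.$$
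The $n$ column averages $m^{-1}\sum_ix_{ij}\Z_{ij}$ are independent and have second moments at most $C\Psi_q^2$. Chebyshev's inequality gives the first claim. The same argument for $m^{-1}\sum_i\Z_{ij}^2$ gives the second. For the third, $u^2|V(\g_i)-1|=o(1)$ and $e^{-t^2/2}=k/m$, so
$$\E\left[\Z_{ij}^2\one_{|x_{ij}|>u}\right]\le C\,\E\left[e^{C|x_{ij}|}\one_{|x_{ij}|>u}\right]\le e^{-u^2/2+O(u)}\le\frac km\,m^{-c}.$$
Sum over $i,j$, and use Markov's inequality and $\Psi_q\ge c/\sqrt L$.
\end{Proof}

Assume the conclusions of Lemmas~\ref{lem:model} and~\ref{lem:test}, and let $\Y$ be any matrix with $\TNorm{\X-\Y}\le\epsilon$. Since $\X-\Y$ has $m$ rows and $k=o(m)$,
\begin{equation}\label{eq:frob}
\FNorm{\Y}\le F+\epsilon\sqrt m=(1+o(1))\,\epsilon\sqrt m.
\end{equation}
The nuclear norm of $\Z$ is at most $\sqrt{\mathrm{rank}(\Z)}\FNorm{\Z}$, and $\epsilon r^{q/2}=o(F)$ by hypothesis. Therefore
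\begin{equation}\label{eq:corr}
\langle\Y,\Z\rangle\ge\langle\Xt,\Z\rangle-(1+o(1))\,\epsilon\sqrt{\mathrm{rank}(\Z)}\FNorm{\Z}\ge(1-O(\eta))\Psi_qF\sqrt{mn}.
\end{equation}
On the other hand, $|\Z_{ij}|\le1$ whenever $|x_{ij}|\le u$. The Cauchy--Schwarz inequality on the support of $\Y$ gives
\begin{equation}\label{eq:CS}
\langle\Y,\Z\rangle\le\FNorm{\Y}\left(\nnz(\Y)+o(\Psi_q^2nk)\right)^{1/2}.
\end{equation}
Eqns.~(\ref{eq:frob})--(\ref{eq:CS}) yield $\nnz(\Y)\ge(1-O(\eta))\Psi_q^2nk$.

If $\omega\to\infty$, apply the bound just proved with an odd integer $q'=\omega_0t+O(1)$ in place of $q$, where $\omega_0$ is an arbitrarily large constant. The hypothesis still holds, and $\Psi_{q'}\ge\Psi_q-O(\omega_0^{-1/2})-o(1)$ by Lemma~\ref{lem:psi}(a). This proves part (i).

\subsection{The upper bound}

We first analyze the sampling stage.

\begin{lemma}\label{lem:round}
For any fixed $\X$ and any pair $(\W,\psi)$ that is feasible in Step 2, Steps 3 and 4 produce w.h.p.\ a matrix with $\TNorm{\X-\Y}\le\epsilon$ and $\nnz(\Y)\le(1+o(1))\psi^2(\sqrt m+\sqrt n)^2k$.
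\end{lemma}
\begin{Proof}
The number $\nnz(\Y)$ is a sum of independent indicators with mean at most $s$, and $s\to\infty$. Hence it is at most $(1+o(1))s$ w.h.p. The entries of $\Y-\W$ have mean zero, absolute value at most $\theta$ and variance at most $\theta|\W_{ij}|$. Thus Theorem~\ref{thm:LHY} applies with $\rho_1^2=\psi^2F^2n/s$ and $\rho_2^2=\psi^2F^2m/s$, and
$$\rho_1+\rho_2=\epsilon(1+L^{-1/2})^{-1/2},\qquad \theta\le\frac{\epsilon}{\psi\sqrt k}\le\epsilon L^{-5/2}.$$
Take $p=\lceil L^2\rceil$. Then $(mn)^{1/2p}=1+O(1/L)$ and $(1+1/L)^{-2p}\to0$, so Markov's inequality gives $\TNorm{\Y-\W}\le\rho_1+\rho_2+O(\epsilon/L)$ w.h.p. Adding $\TNorm{\W-\X}\le\epsilon/L$ leaves the total below $\epsilon$.
\end{Proof}

It remains to exhibit, w.h.p., a feasible pair with $\psi\le(1+O(\eta))\Psi_q$. If $\omega\to\infty$, then $\W=\X$ works, by Lemmas~\ref{lem:model}(c) and~\ref{lem:psi}(a). So let $\omega=O(1)$, and from now on set
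$$v=1-\eta,\qquad u=(1-\eta)t,\qquad B=e^{u^2/(2v)}=(m/k)^{1-\eta}\le m^{-c}\cdot\frac mk.$$
Informally, we move the $\ell_1$ mass of $\X$ to entries that lie a multiple of $t$ standard deviations from zero, where less mass gives the same correlation with $\X$. This creates components of higher degree in $\g_i$ and $\h_j$. We cancel those of degree at most $q+1$ with a quadrature formula that is dual to the test polynomial of the lower bound.

Consider $J_v$ as a functional on the real polynomials of degree at most $q+1$, with the supremum norm on $[-u,u]$. It vanishes on even polynomials, so its norm is at most $(1+O(\eta))\Psi_q$ by Lemma~\ref{lem:psi}(b). The unit ball of the dual of this finite-dimensional space is the convex hull of the point evaluations and their negatives. Hence there are finitely many nodes $\tau_\nu\in[-u,u]$ and real weights $c_\nu$ with
\begin{equation}\label{eq:quad}
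\sum_\nu|c_\nu|\le(1+O(\eta))\Psi_q,\qquad \sum_\nu c_\nu P(\tau_\nu)=J_v(P)\quad\text{whenever }\deg P\le q+1.
\end{equation}

Let $\gamma$ be the standard Gaussian measure on $\R^r$, and let $\He_\alpha$, for multi-indices $\alpha$, be the orthonormal Hermite basis of $\mathcal L^2(\gamma)$. For complex $w$ with $|w|\le2L$ we have $|w\lambda_d|\le1/2$. Mehler's formula~\cite[Section 6.1]{AAR99}, applied in each coordinate, reads
\begin{align}
M_w(\g,\h)&:=\prod_{d=1}^r(1-w^2\lambda_d^2)^{-1/2}\exp\left(\frac{2w\lambda_dg_dh_d-w^2\lambda_d^2(g_d^2+h_d^2)}{2(1-w^2\lambda_d^2)}\right)\nonumber\\
&\phantom{:}=\sum_\alpha w^{|\alpha|}\lambda^\alpha\He_\alpha(\g)\He_\alpha(\h).\label{eq:mehler}
\end{align}
The series converges in $\mathcal L^2(\gamma\otimes\gamma)$, uniformly in $w$. For $|\tau|\le u$ and a function $f$ holomorphic near the disc $|w|\le2L$, put
$$I_\tau(f)=\frac1{\sqrt{2\pi v}}\int_{-L}^Lf(\I y)\,e^{(\I y-\tau)^2/(2v)}\,dy,$$
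where $\I$ is the imaginary unit. Define the kernels
$$\kappa_0(\g,\h)=\sum_\nu c_\nu I_{\tau_\nu}\big(w\mapsto M_w(\g,\h)\big),\qquad \kappa=\kappa_0\chi,\qquad \zeta=(\kappa_0-x)\chi,$$
where $\chi(\g,\h)$ is the indicator that both $\g$ and $\h$ are typical. These kernels are symmetric. They are also real, because replacing $y$ by $-y$ conjugates the integrand.

To estimate them we shift the contour. Cauchy's theorem on the rectangle with vertices $\pm\I L$ and $\tau\pm\I L$ gives
\begin{equation}\label{eq:shift}
I_\tau(f)=\int_{-L}^Lf(\tau+\I y)\phi_v(y)\,dy+R,\qquad |R|\le m^2e^{-L^2/(2v)}\max|f|,
\end{equation}
where the maximum is over the two horizontal sides. Here we used $uB\le m^2$.

\begin{lemma}\label{lem:l1}
We have $|\kappa|\le CB$ everywhere, and $\E_{\h}|\kappa(\g,\h)|\le(1+O(\eta))\Psi_q$ for every $\g$, where $\h\sim\gamma$.
\end{lemma}
\begin{Proof}
Let $\g,\h$ be typical and write $x=x(\g,\h)$. With $z=w\lambda_d$, the $d$-th factor of $M_w$ is the exponential of
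$$zg_dh_d+\tfrac12z^2(1-g_d^2-h_d^2)+O\left(|z|^3(1+g_d^2+h_d^2)\right).$$
Sum over $d$, using $\sum_d\lambda_d^2=1$, $\lambda_d\le1/F$ and typicality. Uniformly in $|w|\le2L$, $\g$ and $\h$, we get
\begin{equation}\label{eq:approx}
M_w(\g,\h)=\exp\left(wx-w^2/2+O(L^3/F)\right)=(1+o(1))\,e^{wx-w^2/2}.
\end{equation}
In particular, $|M_{\I y}|\le2e^{y^2/2}$. Since $e^{y^2/2}\phi_v(y)=\eta^{-1/2}\phi_{v/\eta}(y)$, the definition of $I_\tau$ gives $|I_\tau(M)|\le2B/\sqrt\eta$. This proves the first claim.

For the second claim we use eqn.~(\ref{eq:shift}). On the horizontal sides, $|M_w|\le2e^{L^2/2}(1+e^{\tau x})$. As $v<1$ is fixed, $|R|\le O(e^{-cL^2})(1+e^{\tau x})$. On the vertical side, eqn.~(\ref{eq:approx}) gives
$$M_{\tau+\I y}\,\phi_v(y)=(1+o(1))\,e^{\tau x-\tau^2/2}\,e^{\I y(x-\tau)}\,\eta^{-1/2}\phi_{v/\eta}(y).$$
Integrating in $y$ and using $e^{\tau^2/2}\le m$, we obtain
\begin{equation}\label{eq:bump}
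|I_\tau(M)|\le e^{\tau x-\tau^2/2}\left(\eta^{-1/2}e^{-v(x-\tau)^2/(2\eta)}+o(1)\right)+o(1),
\end{equation}
uniformly in $\tau$ and in typical $\g,\h$. Now fix a typical $\g$, let $V=V(\g)$, and integrate the right-hand side over all $\h\sim\gamma$, so that $x\sim N(0,V)$. For bounded $f$, we have $\E[e^{\tau x-\tau^2/2}f(x)]=e^{\tau^2(V-1)/2}\,\E f(x+\tau V)$, and $\tau^2(V-1)=o(1)$. Also,
$$\E\left[\eta^{-1/2}e^{-v(x+\tau V-\tau)^2/(2\eta)}\right]\le\E\left[\eta^{-1/2}e^{-vx^2/(2\eta)}\right]=(\eta+vV)^{-1/2}=1+o(1).$$
So the right-hand side of eqn.~(\ref{eq:bump}) has expectation at most $1+o(1)$. The claim follows from eqn.~(\ref{eq:quad}).
\end{Proof}

\noindent The next lemma shows that, although $\kappa$ and $x$ are far apart pointwise, they are close as operators on functions supported on the typical vectors.

\begin{lemma}\label{lem:op}
The integral operator $\mathcal T$ on $\mathcal L^2(\gamma)$ with kernel $\zeta$ satisfies $\TNorm{\mathcal T}^2\le C/(kL^3)$.
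\end{lemma}
\begin{Proof}
Let $\mu_\ell=\sum_\nu c_\nu I_{\tau_\nu}(w^\ell)$. The kernel $x$ is the sum of the terms $\lambda^\alpha\He_\alpha(\g)\He_\alpha(\h)$ with $|\alpha|=1$. By eqn.~(\ref{eq:mehler}), the operator with kernel $\kappa_0-x$ is therefore diagonal in the Hermite basis, with eigenvalues $(\mu_{|\alpha|}-\one_{|\alpha|=1})\lambda^\alpha$. Multiplying the kernel by $\chi$ composes this operator with an orthogonal projection on each side. Hence
$$\TNorm{\mathcal T}\le\sup_{\ell\ge0}|\mu_\ell-\one_{\ell=1}|\,F^{-\ell}.$$
Eqn.~(\ref{eq:shift}) gives $|\mu_\ell|\le C(2L)^\ell$ for every $\ell$, so the terms with $\ell\ge q+2$ are at most $C(2L/F)^{q+2}$.

Now let $\ell\le q+1=O(\sqrt L)$. For $f(w)=w^\ell$, the remainder in eqn.~(\ref{eq:shift}) is $O(e^{-cL^2})$, and so is the error made by extending the integral to all real $y$. Thus $I_\tau(w^\ell)=P_\ell(\tau)+O(e^{-cL^2})$, where $P_\ell(\tau)=\E(\tau+\I\sqrt v\,\xi)^\ell$ is a real polynomial of degree $\ell$. We have $J_v(P_0)=0$. For $\ell\ge1$ and an independent copy $\xi'$ of $\xi$, the rotation invariance of $\xi'+\I\xi$ gives
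$$J_v(P_\ell)=\ell\,v^{(\ell-1)/2}\,\E(\xi'+\I\xi)^{\ell-1}=\one_{\ell=1}.$$
By eqn.~(\ref{eq:quad}), $\mu_\ell=\one_{\ell=1}+O(e^{-cL^2})$. Finally, the hypothesis $k\le(F^2/L^3)^{q+2}$ implies that $k(2L/F)^{2(q+2)}\le(4/L)^{q+2}\le64/L^3$.
\end{Proof}

\noindent We now pass from kernels to matrices. Let $\mat{K}_{ij}=\kappa(\g_i,\h_j)$ and $\W=F\mat{K}/\sqrt{mn}$.

\begin{lemma}\label{lem:feasible}
W.h.p.\ $(\W,\psi)$ is feasible in Step 2 for some $\psi\le(1+O(\eta))\Psi_q$.
\end{lemma}
\begin{Proof}
Let $\psi_1=(1+O(\eta))\Psi_q\ge\Psi_q$ be the bound on the expectation in Lemma~\ref{lem:l1}, and let $\psi=(1+\eta)\psi_1$. Then $\psi\ge c/\sqrt L\ge1/L$. Given $\h_j$, the $m$ variables $|\mat{K}_{ij}|$ are independent, lie in $[0,CB]$, and have mean at most $\psi_1$. By the Chernoff bound and $m/B\ge m^\eta$, their sum exceeds $\psi m$ with probability at most $\exp(-c\psi_1m/B)\le\exp(-m^{\eta/2})$. Likewise, a row sum exceeds $\psi n$ with at most this probability. So the $\ell_1$ constraints hold w.h.p. Since $|\mat{K}_{ij}|\le CB$, we also get $\E\max_j\sum_i|\mat{K}_{ij}|\le Cm$.

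Let $\mat{D}_{ij}=\zeta(\g_i,\h_j)$. We bound $\TNorm{\mat{D}}$ by applying eqn.~(\ref{eq:Rud}) twice. First take $y_i=\zeta(\g_i,\cdot)\in\mathcal L^2(\gamma)$. Then $\E\,y_i\otimes y_i=\mathcal T^2$, and $\|y_i\|^2\le CB$ by Lemma~\ref{lem:l1}. The $m\times m$ Gram matrix $\bm\Gamma$ of the $y_i$ has the same norm as $\sum_iy_i\otimes y_i$, so Lemma~\ref{lem:op} gives
$$\E\TNorm{\bm\Gamma}\le\frac{Cm}{kL^3}+CLB\le\frac{Cm}{kL^3}.$$
Second, given $\mat{G}$, the columns of $\mat{D}$ are i.i.d.\ with second moment matrix $\bm\Gamma$. Their lengths satisfy
$$\E\max_j\sum_i\mat{D}_{ij}^2\le CB\,\E\max_j\sum_i|\mat{K}_{ij}|+2m\,\E\max_{i,j}x_{ij}^2\chi(\g_i,\h_j)\le Cm(B+L)\le CmB,$$
because $x_{ij}$ is Gaussian with variance at most $2$ given a typical $\g_i$. As $m\le n\le m^{C_0}$,
$$\E\TNorm{\mat{D}}^2\le2n\,\E\TNorm{\bm\Gamma}+CLmB\le\frac{Cmn}{kL^3}.$$
By Markov's inequality, $F\TNorm{\mat{D}}/\sqrt{mn}\le\epsilon/(2L)$ with probability $1-O(1/L)$. When all the $\g_i$ and $\h_j$ are typical, $\W-\Xt=F\mat{D}/\sqrt{mn}$. Lemma~\ref{lem:model} now shows that $\TNorm{\W-\X}\le\epsilon/L$ w.h.p.
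\end{Proof}

\noindent Since $\eta$ is arbitrary, the minimum in Step 2 is w.h.p.\ at most $(1+o(1))\Psi_q$. Lemma~\ref{lem:round} completes the proof of part (ii).

\section{Proof of Theorem~\ref{thm:sampling}}

Again let $\TNorm{\X}=1$, and fix $\X$ as in Lemma~\ref{lem:model}(c), so that $\sum_{ij}|\X_{ij}|=(\sqrt{2/\pi}+o(1))F\sqrt{mn}$. Let $\mathcal E$ be the event that $\nnz(\Y)\le s$ and $\TNorm{\X-\Y}\le\epsilon$. Since $\Y$ is non-amplifying, $\E[|\Y_{ij}|\one_{\mathcal E}]=\beta_{ij}|\X_{ij}|$ for some $\beta_{ij}\in[0,1]$. On $\mathcal E$ we have $\langle\X,\Y\rangle\ge F^2-\epsilon\sqrt r\,F=(1-o(1))F^2$. Hence
$$\sum_{ij}\beta_{ij}\X_{ij}^2\ge\E\left[\langle\X,\Y\rangle\one_{\mathcal E}\right]\ge(1-\delta-o(1))F^2.$$
By the Cauchy--Schwarz inequality,
$$\sum_{ij}(1-\beta_{ij})|\X_{ij}|\le\sqrt{mn}\,\Big(\sum_{ij}(1-\beta_{ij})\X_{ij}^2\Big)^{1/2}\le(\sqrt\delta+o(1))F\sqrt{mn}.$$
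On $\mathcal E$, eqn.~(\ref{eq:frob}) also gives $\sum_{ij}|\Y_{ij}|\le\sqrt s\FNorm{\Y}\le(1+o(1))\epsilon\sqrt{ms}$. Therefore
$$\left(\sqrt{2/\pi}-\sqrt\delta-o(1)\right)F\sqrt{mn}\le\sum_{ij}\beta_{ij}|\X_{ij}|\le(1+o(1))\,\epsilon\sqrt{ms}.$$
The left-hand side is positive because $\delta\le1/2<2/\pi$, and squaring proves the theorem.

For $m=o(n)$, the limiting constant $2/\pi$ as $\delta$ decreases to zero cannot be improved. Indeed, Steps 3 and 4 with $\W=\X$ give a non-amplifying sketch, which by Lemmas~\ref{lem:model}(c) and~\ref{lem:round} succeeds w.h.p.\ with $(2/\pi+o(1))nk$ entries.

\begin{thebibliography}{99}

\bibitem{AKL13} D.~Achlioptas, Z.~Karnin, and E.~Liberty. Near-optimal entrywise sampling for data matrices. In {\em NIPS}, 2013. arXiv:1311.4643.

\bibitem{AM07} D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. {\em Journal of the ACM}, 54(2), 2007.

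\bibitem{Alon09} N.~Alon. Perturbed identity matrices have high rank: proof and applications. {\em Combinatorics, Probability and Computing}, 18, 2009.

\bibitem{AAR99} G.~E.~Andrews, R.~Askey, and R.~Roy. {\em Special Functions}. Cambridge University Press, 1999.

\bibitem{BDM24} R.~Bhattacharjee, G.~Dexter, C.~Musco, A.~Ray, S.~Sachdeva, and D.~P.~Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. In {\em ITCS}, 2024. arXiv:2305.05826.

\bibitem{BKKS21} V.~Braverman, R.~Krauthgamer, A.~Krishnan, and S.~Sapir. Near-optimal entrywise sampling of numerically sparse matrices. In {\em COLT}, 2021. arXiv:2011.01777.

\bibitem{DL93} R.~A.~DeVore and G.~G.~Lorentz. {\em Constructive Approximation}. Springer, 1993.

\bibitem{DZ11} P.~Drineas and A.~Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. {\em Information Processing Letters}, 111(8), 2011.

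\bibitem{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. {\em Annals of Statistics}, 49(2), 2021.

\bibitem{Glu89} E.~D.~Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. {\em Mathematics of the USSR-Sbornik}, 64(1), 1989.

\bibitem{KRM25} C.~Kaushik, J.~Romberg, and V.~Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.

\bibitem{KD14} A.~Kundu and P.~Drineas. A note on randomized element-wise matrix sparsification. arXiv:1404.0320, 2014.

\bibitem{KDM17} A.~Kundu, P.~Drineas, and M.~Magdon-Ismail. Recovering PCA from hybrid-$(\ell_1,\ell_2)$ sparse sampling of data elements. arXiv:1503.00547, 2015.

\bibitem{LHY18} R.~Lata{\l}a, R.~van Handel, and P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. {\em Inventiones Mathematicae}, 214, 2018. arXiv:1711.00807.

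\bibitem{Mui82} R.~J.~Muirhead. {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Riv90} T.~J.~Rivlin. {\em Chebyshev Polynomials}. Wiley, second edition, 1990.

\bibitem{Rud99} M.~Rudelson. Random vectors in the isotropic position. {\em Journal of Functional Analysis}, 164(1), 1999.

\bibitem{Tro15} J.~A.~Tropp. An introduction to matrix concentration inequalities. {\em Foundations and Trends in Machine Learning}, 8, 2015. arXiv:1501.01571.

\end{thebibliography}
\end{document}
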